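# A Direct-Sum Theorem for Cover Combinatorial Filters and its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of a minimal combinatorial filter is commonly read as the amount of information that a task requires. That reading presumes that independent tasks have additive memory costs. We examine this presumption for deterministic cover filters, which may return any of several acceptable outputs and must be right on every input. If a task reads at most $N$ bits and needs $S$ bits of memory, then a filter that is correct on each of $t$ independent copies needs at least $t\,(S^2/(4N)-O(\log N))$ bits. When the streams advance in lockstep, this bound is tight up to a constant factor and the additive term, even with binary observations and outputs. When they may be interleaved arbitrarily, its threshold $S\approx\sqrt N$ is still tight up to logarithmic factors: we construct a task over large alphabets with $S=\Omega(\sqrt N/\log^{3/2}N)$ that costs only $O(\log^4N)$ bits per copy in bulk. Finally, if one of two interleaved filters can return to its initial state from every state, then their minimal sizes multiply exactly.

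## 1 Introduction

One reason to minimize a combinatorial filter is to learn how much a robot has to remember [1, 2]. Zhang and Shell [3] extended the minimization problem to *cover filters*, whose states may permit several outputs. They showed that a minimal filter corresponds to a cover of the original states, subject to zipper constraints, and need not correspond to any partition. This raises a question about what the minimum measures. The number of classes in a product of partitions is the product of their numbers of classes, but products of covers can often be thinned. So we ask: *if one processor serves many independent copies of a task, how much memory does it need per copy?*

A small scenario shows that the answer can be far below the cost of one copy. A robot passes $R$ stations along a corridor. At each station it first sees a panel of $k$ lamps, and then a sign that points to one of them. The indicated lamp says whether the robot should turn left or right at the end, and all stations give it the same instruction. Although one station is enough, the robot must memorize a whole panel, which takes $k$ bits.

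Now let $R$ robots travel in step along $R$ unrelated corridors. A shared processor can memorize the first robot's panel at the first station, the second robot's panel at the second, and so on. It serves the whole team with about $k+R$ bits. Each robot reads $N\approx Rk$ bits, so the cost per robot has fallen from $k$ to about $k^2/N+1$.

Our main theorem says that no task admits a substantially greater saving. We also examine robots that do not move in step. Write $S$ for the memory needed by one copy and $\rho$ for the limiting memory per copy, both in bits. All results concern deterministic filters and worst-case inputs.

| Tasks | Streams | Result |
|---|---|---|
| Every task on $N$ input bits | lockstep or interleaved | $\rho\ge S^2/(4N)-O(\log N)$ (Theorem 12) |
| Some binary tasks on $N$ input bits | lockstep | $\rho\le 2S^2/N+O(\log N)$ (Lemma 6) |
| Some large-alphabet tasks on $N$ input bits | interleaved | $S=\Omega(\sqrt N/\log^{3/2}N)$ and $\rho=O(\log^4N)$ (Theorem 19) |
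| Every task whose filter can always return to its initial state | interleaved | $\rho=S$ (Corollary 21) |

## 2 Preliminary Definitions and Problem Description

We use the deterministic case of the model in [3]. Logarithms are to base 2.

### 2.1 Filters and their implementations

**Definition 1 (filter).** A *filter* $F=(V,v_0,Y,\tau,C,c)$ has a finite set of states $V$, an initial state $v_0$, a finite set $Y$ of at least two observations, a partial transition function $\tau:V\times Y\to V$, a finite set of outputs $C$, and an output function $c:V\to2^C\setminus\{\varnothing\}$. A string $s\in Y^*$ *crashes* if tracing it from $v_0$ meets an undefined transition. We put $F(s)=c(v)$ if $s$ reaches $v$, and $F(s)=C$ if $s$ crashes.

We regard $F$ as a task, with $F(s)$ the set of acceptable answers to $s$.

**Definition 2 (implementation).** An *implementation* of $F$ is a filter with all transitions defined and one output per state, whose output on every string $s$ lies in $F(s)$. Let $\operatorname{opt}(F)$ be the fewest states in an implementation, and let $S(F)=\log\operatorname{opt}(F)$.

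This is the minimum studied in [3], since an output-simulating filter can be completed and made single-outputting without adding states.

**Definition 3 (horizon and recurrence).** A filter has *horizon* $h\ge1$ if every string longer than $h$ crashes. Its *input size* is then $N=h\log|Y|$. A filter is *recurrent* if $v_0$ can be reached from each of its states.

Filters with a horizon describe all one-pass streaming problems on inputs of bounded length, including promise, search and approximation problems.

### 2.2 Several filters in one memory

**Definition 4 (joint tasks).** The *lockstep power* $F^{\parallel t}$ has observations $Y^t$. On a string with components $s_1,\dots,s_t$, its acceptable outputs are $F(s_1)\times\dots\times F(s_t)$.

The *interleaved product* $F\otimes G$ reads strings over the disjoint union of the two observation sets. If such a string splits into subsequences $s$ and $s'$, its acceptable outputs are $F(s)\times G(s')$. We write $F^{\otimes t}$ for the interleaved product of $t$ copies.

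In both tasks, a crash in one stream does not excuse a wrong answer for another. Both are described by finite filters: give each factor a sink that permits every output, and take the product.

**Lemma 5.** *For all $t$, $\operatorname{opt}(F^{\parallel t})\le\operatorname{opt}(F^{\otimes t})\le\operatorname{opt}(F)^t$. The limits*
$$\rho_\parallel(F)=\lim_{t\to\infty}\frac{S(F^{\parallel t})}{t},\qquad \rho_\otimes(F)=\lim_{t\to\infty}\frac{S(F^{\otimes t})}{t}$$
*exist and equal the corresponding infima over $t$.*

*Proof.* A lockstep observation can be fed to an interleaved implementation one component at a time. Implementations of separate groups of copies can be run side by side. This gives the second inequality and shows that both sequences of memory costs are subadditive, so Fekete's lemma applies. ∎

> **Problem: Direct sum for filters.**
> *Given:* the memory cost $S(F)$ of one copy of a task.
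> *Determine:* how small $\rho_\parallel(F)$ and $\rho_\otimes(F)$ can be.

## 3 Related work: Prior ideas on direct sums

For single-outputting filters without missing transitions, the Myhill–Nerode theorem gives $\rho_\otimes=S$ at once. In general one needs covers closed under transitions. These go back to Paull and Unger [4] for incompletely specified machines, and were developed for multi-outputting filters in [3].

Without the closure condition, the direct-sum question is well understood. Feder, Kushilevitz, Naor and Nisan [5] showed that a deterministic one-way protocol on $N$-bit inputs saves only $O(\log N)$ bits per copy in bulk. Karchmer, Kushilevitz and Nisan [6] used fractional covers to obtain a direct-sum theorem for two-round protocols. Section 4 uses their method: relax a cover, multiply by duality, and round. Here it must be applied repeatedly, because a filter rewrites its memory after every observation.

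The closest general result for memory is due to Rao and Sinha [7]. They consider average memory under independently sampled observations. If a function of $h$ observations needs average memory $M=\Omega(h)$, they show that $t$ parallel streams need $\Omega(tM/h)$. With binary observations, that is at most a constant per stream. In the deterministic worst-case model, Wang [8] proved a direct-sum bound for approximate counting. We know of no earlier published bound in that model that applies to every task.

A filter can be viewed as sending a message to its future self, so the one-way result suggests the following.

**Idea 1.** Every filter of input size $N$ has $\rho_\parallel(F)\ge S(F)-O(\log N)$.

**Lemma 6.** *Idea 1 is false. For all integers $k\ge2$ and $N\ge k+\lceil\log k\rceil$, there is a filter with binary observations, binary outputs and input size at most $N$ such that*
$$S(F)\ge k,\qquad \rho_\parallel(F)\le \frac{2k^2}{N}+O(\log N).$$

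*Proof.* Let $\ell=\lceil\log k\rceil$ and $R=\lfloor N/(k+\ell)\rfloor$. An input has $R$ blocks. Each consists of a panel $x\in\{0,1\}^k$ followed by an $\ell$-bit index, read modulo $k$, that selects a bit of $x$. If the input is complete and all selected bits agree, their common value must be output. Otherwise either output is acceptable.

Suppose an implementation has fewer than $2^k$ states. We build two inputs block by block so that they reach the same state, one selecting only zeros and the other only ones. From the common state, two different panels lead to the same state. Choose an index where they differ, and append to each input the appropriate panel followed by that index. After $R$ blocks the implementation errs on one of the two inputs.

For $R$ copies in lockstep, store the $j$th block of the $j$th copy while it is being read, and then retain only its selected bit. With a clock, this uses at most $(N+1)2^{k+\ell+R}$ states. Since $R\ge N/(2(k+\ell))$, Lemma 5 gives
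$$\rho_\parallel(F)\le \frac kR+\ell+1+\log(N+1)\le\frac{2k^2}{N}+O(\log N).\qquad∎$$

This saving disappears if every robot can pause in front of the panel that is being memorized for it. One might therefore blame the common clock.

**Idea 2.** Every filter of input size $N$ has $\rho_\otimes(F)\ge S(F)-O(\log N)$.

This is refuted by a short deduction from Stoeckl's work on missing item finding [9]. There the input is a stream of $r<n$ elements of $\{1,\dots,n\}$, and the output is any element absent from it. His Theorems 11 and 12 show that the deterministic memory needed is $\Omega(\sqrt r)$ and $O(\sqrt{r\log r}+r\log r/\log n)$.

**Lemma 7.** *Idea 2 is false. There are filters with $S=\Omega(N^{1/4})$ and $\rho_\otimes=O(\log N)$.*

*Proof.* Take $n=2^r$, so that $N=r^2$. For $r$ copies, count each copy's observations and ignore any beyond the first $r$. Run Stoeckl's algorithm on the merged stream, of length at most $r^2$. Give every copy the answer that would result from padding this stream to full length. The total memory is $O(r\log r)$. ∎

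Section 5 raises the exponent $1/4$ to $1/2$, which the next section shows to be the largest possible.

## 4 A direct-sum theorem from nested fractional covers

Fix a filter $F$ with horizon $h$. Put $\beta=\log|Y|$, so that $N=h\beta$. Choose a block length $1\le b\le h$ and let $J=\lfloor h/b\rfloor$.

We will turn an implementation of many copies into an implementation of one. The new filter stores the current block in full. At the end of each block it replaces the block with a short record, which it never erases. Choosing $b$ balances these two costs.

### 4.1 A nested cover problem

**Definition 8 (compatible set).** A nonempty set $K$ of strings is *compatible* if $\bigcap_{s\in K}F(se)\ne\varnothing$ for every $e\in Y^*$.

This is the group compatibility of [3], expressed for strings. If $K$ is compatible, so is $Ke=\{se:s\in K\}$.

**Definition 9 (nested cover value).** For compatible $K\subseteq Y^{Jb}$, put $\varphi_J(K)=1$. For $j<J$ and compatible $K\subseteq Y^{jb}$, put
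$$\varphi_j(K)=\min\Big\{\sum_{K'}w(K')\varphi_{j+1}(K')\ :\ w\ge0,\quad \sum_{K'\supseteq Ke}w(K')\ge1\ \text{ for all } e\in Y^b\Big\},$$
where $K'$ ranges over the compatible subsets of $Y^{(j+1)b}$. Let $\varphi=\varphi_0(\{\epsilon\})$.

Each step is a feasible weighted fractional set cover problem with ground set $Y^b$.

### 4.2 From nested covers to filters

**Lemma 10.** $\operatorname{opt}(F)\le 2(h+1)\,|Y|^{b-1}(N+1)^J\varphi$.

*Proof.* Chvátal [10] showed that a weighted set cover problem on $a$ points has an integral solution of cost at most $1+\ln a$ times the fractional optimum. Here $1+\ln|Y|^b\le N+1$. So every compatible $K$ at level $j<J$ can be given children $K'$ such that each $Ke$, for $e\in Y^b$, lies in some child, and
$$\sum_{K'\text{ child of }K}\varphi_{j+1}(K')\le(N+1)\varphi_j(K).$$
Starting from $\{\epsilon\}$, this builds a tree with at most $(N+1)^J\varphi$ leaves. Each of its $J+1\le h+1$ levels has at most that many nodes.

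The states of the implementation are pairs $(K,e)$, where $K$ is a node and $|e|<b$. Observations are appended to $e$. When a block is completed, the filter moves to a child containing $Ke$ and empties the buffer. At a leaf this transition may be arbitrary, because the horizon has been passed.

The output at $(K,e)$ is any member of $\bigcap_{s\in K}F(se)$. Up to the horizon, the input read so far lies in $Ke$, so this output is acceptable. There are at most $2|Y|^{b-1}$ possible buffers. ∎

### 4.3 From joint filters to nested covers

**Lemma 11.** *If $F^{\parallel t}$ has an implementation with $W$ states, then $\varphi^t\le W^J$.*

*Proof.* Let $p$ be a state reached by some input of length $jb$. Let $K_i(p,j)$ be the set of $i$th components of all inputs of that length that reach $p$. These sets are compatible, because a common continuation gives all those inputs the same output. We show by downward induction on $j$ that
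$$\prod_{i=1}^t\varphi_j(K_i(p,j))\le W^{J-j}.\tag{1}$$
This is immediate for $j=J$.

Let $j<J$, and abbreviate $K_i=K_i(p,j)$. Linear programming duality gives nonnegative measures $\mu_i$ on $Y^b$, of total mass $\varphi_j(K_i)$, such that
$$\mu_i(\{e:K_ie\subseteq K'\})\le\varphi_{j+1}(K')$$
for every compatible $K'\subseteq Y^{(j+1)b}$.

If a joint block $(e_1,\dots,e_t)$ leads from $p$ to $p'$, then $K_ie_i\subseteq K_i(p',j+1)$ for every $i$. Under the product measure $\mu_1\times\dots\times\mu_t$, the blocks that lead from $p$ to a given $p'$ therefore have mass at most
$$\prod_i\varphi_{j+1}(K_i(p',j+1))\le W^{J-j-1}.$$
There are at most $W$ choices of $p'$, and the total mass is the left side of (1). This proves (1), and its case $j=0$ is the lemma. ∎

Combining the two lemmas gives the main result.

**Theorem 12.** *Let $F$ be a filter of input size $N$, and let $S=S(F)$. For every $t\ge1$,*
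$$S(F^{\otimes t})\ \ge\ S(F^{\parallel t})\ \ge\ t\left(\frac{S^2}{4N}-2\log(N+1)-1\right).$$

*Proof.* The first inequality is Lemma 5. Put
$$\lambda=\frac{S(F^{\parallel t})}{t}+\log(N+1),\qquad S'=S-\log(2h+2).$$
Since $\log(2h+2)\le1+\log(N+1)$, it suffices to show that $\lambda\ge S^2/(4N)-\log(2h+2)$.

Storing the entire input shows that $S\le N+1\le2N$. If $S'\le0$, then $S^2/(4N)\le S\le\log(2h+2)$ and we are done.

Otherwise take $b=\lceil S'/(2\beta)\rceil$, which lies between $1$ and $h$. Lemmas 10 and 11 give
$$S'\le(b-1)\beta+\frac hb\,\lambda\le\frac{S'}2+\frac{2N}{S'}\,\lambda .$$
Hence
$$\lambda\ge\frac{S'^2}{4N}\ge\frac{S^2}{4N}-\frac{S\log(2h+2)}{2N}\ge\frac{S^2}{4N}-\log(2h+2).\qquad∎$$

In particular, a task that needs memory $\Omega(N)$ obeys a direct-sum theorem up to a constant factor. Lemma 6 shows that the bound has the right order throughout its range.

**Corollary 13.** *Let $k\ge2$ and $N\ge k+\lceil\log k\rceil$ be integers. Over all filters with input size at most $N$ and $S(F)\ge k$, the infimum of $\rho_\parallel(F)$ lies between $k^2/(4N)-O(\log N)$ and $2k^2/N+O(\log N)$.*

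## 5 Generalizing the counterexample to interleaved streams

Theorem 12 says nothing when $S$ is below about $\sqrt{N\log N}$. We now show that, up to logarithmic factors, this threshold cannot be lowered for interleaved streams either.

The input will consist of rounds $(x,y)$, and the output must certify each round in one of two ways. The first way requires remembering $x$ until $y$ arrives. The second requires only a few digits computed from $x$, but it leaves a permanent record in a ledger. A single copy must pay for its own ledger. Many copies can share one, provided they can cope with the arbitrary order in which their rounds begin and end.

### 5.1 The task

Let $R$ be a sufficiently large integer, and set
$$g=R^2,\qquad m=g+1,\qquad q=\lfloor\log g\rfloor+1,\qquad \kappa=2q^2+1,$$
$$L=\lfloor R/\kappa\rfloor,\qquad \Lambda=\lfloor RL/(4q)\rfloor,\qquad M=m^R,\qquad n=\lceil10\log M\rceil .$$
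Thus $\Lambda=\Theta(R^2/\log^3R)$ and $n=\Theta(R\log R)$. The observation set is $X=\{0,1\}^n$. The *density* of $A\subseteq X$ is $|A|/|X|$.

**Definition 14 (ledger).** A *ledger* is a sequence of *marks* and *entries*. It has at most $\Lambda$ marks, numbered in order. An entry is a pair $(r,a)$, where $r$ is the number of an earlier mark and $a\in\mathbb Z_m$. Each mark has at most $\kappa$ entries, and its $k$th entry occupies *slot* $k$.

We write $z[r]$ for the prefix of a ledger $z$ that ends with mark $r$. The *span* of an entry consists of the positions after its mark, up to and including the entry itself.

A ledger has at most $\Lambda(\kappa+1)\le R^2$ symbols, so it can be stored in $O(R^2\log R)$ bits. A *cell* is a pair $(P,k)$, where $P$ is a ledger ending in a mark and $1\le k\le\kappa$. Let $\mathcal U$ be the set of all functions from cells to $\mathbb Z_m$.

The task uses two fixed tables. Their purpose is that a filter which forgets enough about $x$ can be made uncertain about all of its possible outputs at once.

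**Lemma 15.** *There are maps $x\mapsto f_x\in\mathcal U$ and $H:X\times X\to\mathbb Z_m^R$ with the following property. Let $A\subseteq X$ have density at least $1/M$, and let $\theta\in\mathcal U$. Let $(I_1,w_1),\dots,(I_W,w_W)$ be given, where $W\le M$, each $I_j$ is a set of at most $R$ cells, and $w_j\in\mathbb Z_m^R$. Then there is one $y\in X$ such that, for every $j$, some $x\in A$ satisfies*
$$f_x+f_y=\theta\ \text{ on } I_j,\qquad H(x,y)=w_j.$$

*Proof.* A *test* is a subset of $\mathcal U$ defined by at most $M$ conditions $\omega|_I\in T$, each with $|I|\le R$ and $T\subseteq\mathbb Z_m^I$. There are $2^{O(R^3\log R)}\le2^M$ choices of $I$ and at most $2^M$ choices of $T$. Hence there are at most $2^{2M^2}$ tests.

Choose all $f_x$ and all $H(x,y)$ independently and uniformly. We claim that, with positive probability, both of the following hold.

(a) For every test $E$, the density of $\{x:f_x\in E\}$ is within $1/(8M)$ of $|E|/|\mathcal U|$.

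(b) If $A',B'\subseteq X$ have density at least $M^{-4}$, then $H$ takes every value on $A'\times B'$.

By Hoeffding's inequality and a union bound, (a) fails with probability at most $2^{2M^2+1}\exp(-|X|/(32M^2))$. Property (b) fails with probability at most $4^{|X|}M\exp(-|X|^2/M^9)$. Both bounds tend to zero because $|X|\ge M^{10}$. Fix tables satisfying (a) and (b).

For $\alpha\in\mathbb Z_m^{I_j}$, let $A_{j,\alpha}=\{x\in A:f_x|_{I_j}=\alpha\}$. Let $T_j$ consist of those $\alpha$ for which $A_{j,\alpha}$ has density at least $M^{-4}$. Define the test
$$E=\{\omega:\omega|_{I_j}\in T_j\text{ for all }j\}.$$
There are at most $M^2$ pairs $(j,\alpha)$, so the sets $A_{j,\alpha}$ with $\alpha\notin T_j$ have total density at most $M^{-2}$. Every other $x\in A$ has $f_x\in E$, and these $x$ have density at least $1/(2M)$. By (a), $|E|/|\mathcal U|\ge3/(8M)$.

The set $\theta-E$ is a test of the same size. Applying (a) again, the set $B=\{y:\theta-f_y\in E\}$ has density at least $1/(4M)$.

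For $\alpha\in T_j$, call $y$ *bad for* $(j,\alpha)$ if $H(x,y)\ne w_j$ for all $x\in A_{j,\alpha}$. By (b), such $y$ have density below $M^{-4}$. As $M^{-2}<1/(4M)$, some $y\in B$ is bad for no pair. For this $y$ and any $j$, the restriction $\alpha=(\theta-f_y)|_{I_j}$ lies in $T_j$, and $A_{j,\alpha}$ contains the required $x$. ∎

**Definition 16 (the filter $F_R$).** An entry $(r,a)$ in slot $k$ of a ledger $z$ *clears* a round $(x,y)$ if
$$a\ne f_x(z[r],k)+f_y(z[r],k).$$
The filter $F_R$ has horizon $2R$. Its outputs are pairs $(z,w)$ of a ledger and a vector $w\in\mathbb Z_m^R$. On strings shorter than $2R$, every output is acceptable.

On $x_1y_1\cdots x_Ry_R$, the pair $(z,w)$ is acceptable if each round $d$ with $H(x_d,y_d)=w$ can be assigned an entry of $z$ that clears it, subject to two conditions.

1. *Order:* the marks of the assigned entries are nondecreasing in $d$.
2. *Overlap:* for each position of $z$, at most $q$ rounds are assigned an entry whose span contains that position.

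Some output is always acceptable, since $w$ can avoid all $R$ values $H(x_d,y_d)$.

### 5.2 One copy needs many states

**Lemma 17.** *Let $\sigma=\lfloor R/(8q)\rfloor$. Then $S(F_R)>\sigma$.*

*Proof.* Suppose an implementation has $W\le2^\sigma\le M$ states, with outputs $(z_1,w_1),\dots,(z_W,w_W)$.

*Predicting the entries.* Append an end symbol to each $z_j$ and form the prefix tree of these sequences. As in heavy-path decomposition [11], give each internal node a *heavy* child, one with the most leaves below it. Call a position of $z_j$ *light* if its symbol does not lead to the heavy child. Each light position at least halves the number of leaves, so $z_j$ has at most $\sigma$ of them.

Define $\theta\in\mathcal U$ as follows. For a cell $(P,k)$ with $P$ in the tree, follow heavy children from $P$ to a leaf. Let $\theta(P,k)$ be the value that this leaf places in slot $k$ of the last mark of $P$. If there is no such entry, or $P$ is not in the tree, put $\theta(P,k)=0$. Then:

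$(\ast)$ If an entry $(r,a)$ in slot $k$ of $z_j$ has no light position in its span, then $a=\theta(z_j[r],k)$.

*Windows.* Divide the marks of each $z_j$ into consecutive *windows* of at most $L$ marks. Do this so that no light position comes after one mark of a window and at or before another mark of the same window. At most $\Lambda/L+\sigma+1$ windows are needed. For large $R$,
$$(q+1)(\Lambda/L+\sigma+1)\le\tfrac34R+2q\le R.$$
We can therefore allot the first $q+1$ rounds to the first window, the next $q+1$ to the second, and so on.

Let $I_j^d$ consist of the cells $(z_j[r],k)$, for all slots $k$ and all marks $r$ in the window to which round $d$ is allotted. Let it be empty if there is no such window. Then $|I_j^d|\le L\kappa\le R$.

*Choosing the input.* Let $p_0$ be the initial state. Given $p_{d-1}$, there is a set $A_d\subseteq X$ of density at least $1/M$ whose members all lead from $p_{d-1}$ to the same state. Apply Lemma 15 to $A_d$, $\theta$ and the pairs $(I_j^d,w_j)$, obtaining $y_d$. All strings $xy_d$ with $x\in A_d$ lead from $p_{d-1}$ to a single state $p_d$.

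The state $p_R$ has some output $(z_j,w_j)$. Only now do we choose each $x_d\in A_d$, taking the one that Lemma 15 provides for this $j$. The resulting input reaches $p_R$, and $H(x_d,y_d)=w_j$ in every round. So all $R$ rounds must be assigned entries of $z_j$ as in Definition 16. In particular, $z_j$ has at least one window.

*No assignment exists.* We claim that the last round allotted to each window is assigned a mark beyond that window. Consider the first window for which this fails. By the order condition, all $q+1$ of its rounds are assigned marks inside it.

For each such round, $f_{x_d}+f_{y_d}$ agrees with $\theta$ on the cells of this window. The assigned entry clears the round, so its value differs from the corresponding value of $\theta$. By $(\ast)$, its span contains a light position, and hence contains the first light position after its mark. That position is the same for every mark in the window. It therefore lies in the spans assigned to $q+1$ rounds, contrary to the overlap condition.

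This proves the claim. But the claim is impossible for the last window, since no mark lies beyond it. ∎

### 5.3 Many copies need few states each

**Lemma 18.** $S(F_R^{\otimes g})=O(g\log^4R)$.

*Proof.* Put $u=\lceil gR/\Lambda\rceil=O(R\log^3R)$. The implementation builds one ledger $z$ and one vector $w$ for all copies. It fixes $w$ digit by digit, as in Stoeckl's algorithm [9], keeping a set of forbidden values for the first digit not yet fixed. It counts each copy's observations and ignores any beyond the first $2R$.

A round held in memory is *raw*, *waiting* or *pending*. Observations are handled as follows.

1. When $x$ arrives, store it in full. Its round is raw. If $u$ rounds are now raw, append a mark $r$ to $z$ and replace each stored $x$ by the $\kappa$ digits $f_x(z[r],k)$. Those rounds are now waiting at $r$.

2. When $y$ arrives for a raw round, let $e$ be the index of the first unfixed digit of $w$. Forbid the $e$th digit of $H(x,y)$ as a value for that digit, and discard the round. After $g$ such rounds, fix the digit to a value that is not forbidden and empty the forbidden set.

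3. When $y$ arrives for a round waiting at $r$, the round becomes pending at $r$. Store the value $f_x(z[r],k)+f_y(z[r],k)$ for the first unused slot $k$ of $r$. Also store the round's *rank*, which is the number of rounds that its copy already had pending.

To *flush* a mark $r$ is to append an entry $(r,a)$ whose value differs from all stored values pending at $r$, and to discard those rounds. Each copy has at most one round at $r$, so $m>g$ ensures that such a value exists. The entry clears all the discarded rounds.

For $0\le j<q$, let $U_j(r)$ count the rounds pending at $r$ that have rank at least $j$. Let $P_j(r)$ count the copies that have a round waiting at $r$ and at least $j$ pending rounds. After every observation, apply one more rule.

4. While $U_j(r)>P_j(r)/2$ for some $r$ and $j$, flush $r$. We say that $j$ *triggers* this flush.

The loop ends, since each flush removes a pending round.

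*Few rounds are pending.* Let $a_j$ count the copies with at least $j$ pending rounds when the loop ends. If a copy has at least $j+1$ pending rounds, the latest of them has rank at least $j$. Also, a copy waits at no more than one mark. Hence, for $0\le j<q$,
$$a_{j+1}\le\sum_rU_j(r)\le\frac12\sum_rP_j(r)\le\frac{a_j}2.$$
Thus $a_q\le g/2^q<1$, and between observations every copy has at most $q-1$ pending rounds. A copy's number of waiting or pending rounds grows only in step 1, when it has no other waiting round. So this number never exceeds $q$.

*The ledger stays within its limits.* Each mark uses up $u$ raw rounds, so there are at most $gR/u\le\Lambda$ marks.

Fix a mark $r$. The quantity $P_j(r)$ never increases, because no copy joins $r$ after its creation and a waiting copy gains no pending rounds. Suppose $j$ triggers a flush of $r$. Let $P^{\mathrm{old}}$ be the value of $P_j(r)$ just after the previous flush of $r$, or at its creation if there was none. Each round now counted by $U_j(r)$ belongs to a different copy that was counted by $P^{\mathrm{old}}$ and has since stopped waiting at $r$. Therefore
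$$P^{\mathrm{old}}\ge P_j(r)+U_j(r)>\tfrac32P_j(r),\qquad P^{\mathrm{old}}\ge1.$$
So each $j$ triggers at most $1+\log_{3/2}g\le2q$ flushes of $r$. In total $r$ is flushed at most $2q^2=\kappa-1$ times, and an unused slot is always available.

*The output is acceptable.* The output of a state is computed without changing that state. Flush every mark that has pending rounds. If $w$ is incomplete, give its current digit a value that is not forbidden and fill the remaining digits with zeros. Every copy receives the resulting pair $(z^*,w^*)$.

Consider a copy that has received exactly $2R$ observations. At most $gR$ rounds pass through step 2, so the $R$ digits suffice, and each such round has $H(x,y)\ne w^*$. Assign to every other round of this copy the entry that flushed it.

Later rounds of a copy receive later marks, which gives the order condition. If a position lies in the span assigned to a round, then the round was waiting or pending when that position was written. The bound of $q$ such rounds gives the overlap condition. Both conditions survive restriction to the rounds with $H(x,y)=w^*$.

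*Memory.* The ledger, the vector $w$ and the forbidden set take $O(R^2\log R)$ bits. The raw rounds take at most $un=O(R^2\log^4R)$ bits. Each copy's counter, status, waiting round and pending rounds take $O((\kappa+q)\log R)=O(\log^3R)$ bits. The total is $O(g\log^4R)$. ∎

**Theorem 19.** *For infinitely many $N$, there is a multi-outputting filter $F$ of input size $N$, with observations of $\Theta(\sqrt{N\log N})$ bits each, such that*
$$S(F)=\Omega\!\left(\frac{\sqrt N}{\log^{3/2}N}\right),\qquad \rho_\otimes(F)=O(\log^4N).$$

*Proof.* The input size of $F_R$ is $N=2Rn=\Theta(R^2\log R)$. Lemma 17 gives $S(F_R)=\Omega(R/\log R)$. Lemmas 5 and 18 give $\rho_\otimes(F_R)=O(\log^4R)$. ∎

By Theorem 12, any family with polylogarithmic $\rho_\otimes$ has $S\le\sqrt N\,\operatorname{polylog}N$. The exponent $1/2$ is therefore optimal.

## 6 Recurrent filters multiply exactly

The shared ledger works because each stream has only a bounded number of rounds in which to lengthen it. If a task can be repeated indefinitely while the others pause, sharing saves no states at all. The proof passes to states that can lose no further information about the paused task. This resembles the use of terminal components in the study of turnstile streaming algorithms [12, 13].

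**Theorem 20.** *If $F$ is any filter and $G$ is recurrent, then*
$$\operatorname{opt}(F\otimes G)=\operatorname{opt}(F)\operatorname{opt}(G).$$

*Proof.* Running minimal implementations side by side gives the upper bound.

For the lower bound, let $Y$ and $Y'$ be the observation sets of $F$ and $G$, and take any implementation of $F\otimes G$. Write $ps$ for the state reached from $p$ by a string $s$. Let $K_p\subseteq Y^*$ be the set of $F$-parts of all strings that reach $p$. Call $p$ *live* if it is reached by some string whose $G$-part does not crash. Then
$$K_p\,y\subseteq K_{py}\quad(y\in Y),\qquad K_p\subseteq K_{py'}\quad(y'\in Y').\tag{2}$$
Observations in $Y$ take live states to live states.

Let $\mathcal K$ consist of the inclusion-maximal sets among the finitely many $K_p$ with $p$ live. These sets are the states of an implementation of $F$. It starts at a member containing $\epsilon$. On observation $y$ it moves from $K$ to a member containing $Ky$, which exists by (2). At $K=K_p$ it gives the first output of $p$, which is acceptable for every string in $K$. Hence $|\mathcal K|\ge\operatorname{opt}(F)$.

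For $K\in\mathcal K$, let $Q_K$ be the set of live states $p$ with $K_p=K$. These sets are disjoint, so it remains to show that $|Q_K|\ge\operatorname{opt}(G)$.

Take $p\in Q_K$, reached by a string whose $G$-part $s'$ does not crash. By recurrence, there is a string $e$ over $Y'$ such that $s'e$ leads $G$ to its initial state. Let $v$ be any string that does not crash in $G$. Then $pev$ is live, and (2) gives $K_{pev}\supseteq K$. By maximality, $pev\in Q_K$. Its second output lies in $G(s'ev)=G(v)$.

Thus $Q_K$, with initial state $pe$ and the transitions on $Y'$, implements $G$. Transitions that leave $Q_K$ are used only by strings that crash in $G$, and can be redirected arbitrarily. ∎

**Corollary 21.** *A recurrent filter $F$ has $\operatorname{opt}(F^{\otimes t})=\operatorname{opt}(F)^t$ for every $t$, and so $\rho_\otimes(F)=S(F)$.*

*Proof.* Apply Theorem 20 repeatedly. ∎

Any filter becomes recurrent if we add a reset observation that sends every state to the initial state. This does not change its minimal size, because an implementation can respond to a reset in the same way. For $F_R$, adding this one observation raises the cost per interleaved copy from $O(\log^4R)$ bits to the full $S(F_R)=\Omega(R/\log R)$.

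## 7 Conclusion

The minimal size of a cover filter is an exactly multiplicative measure for recurrent tasks whose streams interleave. Such tasks can be minimized separately without loss. For tasks with $N$ input bits, a single-copy cost of $S$ bits guarantees about $S^2/N$ bits per copy, and in lockstep it guarantees no more. Below roughly $\sqrt N$ bits, the cost per copy can fall to a polylogarithm under either schedule.

Two questions about interleaved streams remain open. We have shown that the threshold $\sqrt N$ is tight there, but not that the bound $S^2/N$ is tight above it. A full direct-sum theorem may hold once $S$ exceeds $\sqrt N\operatorname{polylog}N$. Also, Theorem 19 relies on large observations that cannot be interrupted, and the threshold may be lower for binary observations.
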